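\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\av}[1]{\langle #1 \rangle}
\newcommand{\PP}{\mathcal{P}}

\begin{document}

\title{\bf Convergence of Dynamical Clustering with Adaptive Diffusivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convergence theory is developed for the clustering flow of Milewski and Tabak, in which soft assignments evolve under a Bayesian reaction and a graph diffusion whose norm is kept at $\alpha$ times that of the reaction. Their stability and convergence lemmas concern the reaction alone; here the diffusion is included. For every $\alpha<1$, rigid assignments with no empty class are exponentially stable, and the other steady states are unstable unless several classes are confined to one sample. With two classes and $\alpha<\sqrt7/4\approx0.66$, whatever the graph and the number of samples, every solution converges and almost every limit is rigid. With more classes, a corresponding result holds for $\alpha$ below a threshold that depends on the graph. Global convergence does not extend to all $\alpha<1$: graphs with five vertices carry periodic solutions when $\alpha$ is close to one.
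\end{abstract}

\section{Introduction}

Many clustering procedures replace the search for a partition of $m$ samples into $K$ classes by a flow of soft assignments $P_k^j$, the probability that sample $j$ belongs to class $k$. Such a flow produces a partition only if it settles down, if its limit is \emph{rigid}, with all $P_k^j\in\{0,1\}$, and if no class is lost along the way.

This article studies these three questions for the flow introduced by Milewski and Tabak \cite{MT},
\begin{equation}\label{flow}
 \frac{dP_k}{dt}=R_k+\nu D_k,\qquad \nu=\alpha\frac{\|R\|}{\|D\|}.
\end{equation}
Here $D_k=LP_k$, with $L$ the Laplacian of a connected weighted graph on the samples, and
$$ R_k=\left(\frac{P_k/Z_k}{\sum_h P_h^2/Z_h}-1\right)P_k,\qquad Z_k=\frac1m\sum_jP_k^j . $$
The main mathematical results of \cite{MT}, its Lemmas 4.1 and 4.2, are about $\alpha=0$. They state that the stable steady states are the rigid assignments with no empty class, and that the flow converges to a local maximizer of a log-likelihood. Yet the data enter (\ref{flow}) only through $L$, so these lemmas leave out the term responsible for the clustering. For $\alpha>0$, \cite{MT} gives a balance argument and simulations, which point to rigid limits when $\alpha<1$ and uniform ones when $\alpha>1$.

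To describe what holds for the full system, call a state \emph{separated} if no class is empty and two classes overlap only when both are confined to one and the same sample. Rigid assignments with no empty class are separated. Conversely, a separated state is rigid if $K=2$, or if every class has at least the mass $1/m$ of one sample. We prove the following.
\begin{enumerate}
\item For all $K$ and all $\alpha<1$, the rigid assignments with no empty class attract nearby solutions at rate $1-\alpha$, and the steady states with no empty class that are not separated are unstable. For $\alpha>1$ the rigid assignments are unstable (Theorem \ref{stab}).
\item For $K=2$ and $\alpha<\sqrt7/4$, every solution converges, and almost every solution converges to a rigid assignment with both classes present (Theorem \ref{two}). The threshold depends neither on the graph nor on $m$.
\item For all $K$ and $\alpha<\alpha_0(L,K)$, every solution converges, and almost every solution converges to a separated state, which is a local maximizer of the log-likelihood (Theorem \ref{many}).
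\item For every $\alpha<1$ close enough to one, there is a graph with five vertices on which the two-class system has a non-constant periodic solution (Theorem \ref{cycle}).
\end{enumerate}
Setting $\alpha=0$ in 1 and 3 recovers the stability and convergence statements of \cite{MT}, with a correction: for $K\ge3$, there are stable separated states that are not rigid. The convergence argument in \cite{MT} holds the $Z_k$ fixed while ascending the likelihood, and relies on a local stability analysis, so we do not use it.

The convergence proofs rest on two new Lyapunov functions. The diffusive term has norm $\alpha\|R\|$, so we look for functions that increase at a rate of order $\|R\|^2$ under the reaction and have a gradient of order $\|R\|$. The likelihood is not of this kind, since its gradient does not vanish at rigid assignments.

Besides \cite{MT}, the closest work is that of Zern, Zeilmann and Schn\"orr \cite{ZZS}, who prove generic convergence to rigid labelings for assignment flows. Those are replicator equations coupled through fixed weights, with no class sizes and no additive diffusion. The posterior $P+R$ coincides with the target distribution of deep embedded clustering \cite{DEC}. Adding to one gradient a second one, rescaled to a fixed fraction of its norm, is the basis of the optimization method in \cite{CCB}, and bistable equations coupled through a mean are studied in \cite{HMNW,PP}. Those analyses use a Euclidean gradient structure, which $R$ lacks.

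\section{The evolution equations and their steady states}

This section rewrites the system in variables that remain bounded when a class becomes small, and then describes the steady states and the linearized reaction.

\subsection{Relative densities}

Throughout, $m\ge K\ge2$ and $\alpha\ge0$. The matrix $L$ is symmetric, has zero row sums, and has non-negative off-diagonal entries that define a connected graph. We write
$$ \av{f}=\frac1m\sum_jf^j,\qquad \|f\|^2=\sum_k\av{f_k^2}, $$
and denote by $C$ positive constants that depend only on $L$ and $K$. The state space $\PP$ consists of the $P\ge0$ with $\sum_kP_k=1$ and all $Z_k>0$, and ``almost every'' refers to Lebesgue measure on $\PP$. A state is \emph{uniform} if $P=Z$. The diffusive term $w=\nu D$, set to zero at uniform states, satisfies $\av{w_k}=0$ and $\|w\|\le\alpha\|R\|$.

Introduce
$$ u_k=\frac{P_k}{Z_k},\qquad S=\sum_kZ_ku_k^2,\qquad v_k=\frac{u_k}{S},\qquad z_k=\av{u_k(v_k-1)}. $$
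Up to a factor $m$, the log-likelihood of \cite{MT} is $\av{\log S}$. We have
\begin{equation}\label{ident}
\begin{aligned}
 R_k&=P_k(v_k-1)=v_k(P_k-Z_kS),\\
 S-1&=\sum_k(P_k-Z_k)u_k=\sum_kZ_k(u_k-1)^2 ,
\end{aligned}
\end{equation}
as well as $\av{u_k}=1$, $0\le u_k\le m$, $1\le S\le m$ and $\av S\le K$. Hence $R$ and $S$ extend continuously to states with empty classes, which simply drop out. By (\ref{ident}) and connectivity,
\begin{equation}\label{basic}
 \max_j\,(S^j-1)+\|R\|\le C\|P-Z\|,\qquad \|P-Z\|\le C\|D\|,\qquad \nu\le C\alpha .
\end{equation}
The vector field is locally Lipschitz away from the uniform states, which by (\ref{basic}) are neither reached nor left in finite time. It preserves $\sum_kP_k=1$, has $\dot P_k^j\ge0$ where $P_k^j=0$, and has $\dot Z_k\ge-Z_k$. So every initial state in $\PP$ gives a unique solution, which stays in $\PP$ for all $t\ge0$.

In the new variables the system reads
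\begin{equation}\label{Zu}
 \dot Z_k=z_kZ_k,\qquad \dot u_k=u_k(v_k-1-z_k)+\nu Lu_k ,
\end{equation}
where $1+z_k=\av{u_k^2/S}\ge1/m$. A consequence that we use twice concerns a class concentrated at one sample $j$. If $\varepsilon=\sum_{i\ne j}u_k^i\le\frac1{2m}$, then $v_k^i\le\frac1{2m}$ for $i\ne j$, so
\begin{equation}\label{seed}
 \dot\varepsilon\le-\frac{\varepsilon}{2m}+C\nu,\qquad 1+z_k\ge\frac{(m-\varepsilon)^2}{mS^j}.
\end{equation}

\subsection{Steady states}

We call a state \emph{steady} if $R=0$. For $\alpha\ne1$ these are all the equilibria of (\ref{flow}), since $\|\dot P\|\ge|1-\alpha|\,\|R\|$. Let $B_k=\{j:u_k^j>0\}$ be the support of class $k$.

\begin{lemma}\label{steady}
A state $P\in\PP$ is steady if and only if $u_k=S$ on $B_k$ for every $k$. In that case:
\begin{enumerate}
\item Either $P$ is uniform or $\av S\ge1+1/m$.
\item The linearization $A$ of $R$ at $P$, acting on $\{e:\sum_ke_k=0\}$, is diagonalizable, and each eigenvalue is either $-1$ or non-negative.
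\item If $P$ is not separated, then $A$ has a positive eigenvalue, with an eigenvector that vanishes wherever $P$ does.
\end{enumerate}
\end{lemma}

\begin{proof}
The characterization follows from $R_k=P_k(v_k-1)$. If every $B_k$ contains all samples, then $1=\sum_kZ_ku_k=S$ and $P$ is uniform. If $B_k$ misses a sample, then $\av S\ge\av{u_k}+1/m$. This proves 1.

For $j\notin B_k$ we have $(Ae)_k^j=-e_k^j$. So the perturbations that vanish wherever $P$ does form an invariant subspace, and $A=-I$ on the quotient. On this subspace write $e_k=P_k\xi_k$ and $\zeta_k=\av{u_k\xi_k}$. The variation of $\log Z_k$ is $\zeta_k$, and that of $\log S$ is $\sum_hP_h(2\xi_h-\zeta_h)=-\sum_hP_h\zeta_h$. Therefore
$$ (Ae)_k=P_k\Big(\xi_k-\zeta_k+\sum_hP_h\zeta_h\Big), $$
and for a second such perturbation $e_k'=P_k\xi_k'$,
$$ \sum_k\av{\xi_k'(Ae)_k}=\sum_k\av{P_k(\xi_k-\zeta_k)(\xi_k'-\zeta_k')}. $$
Thus the restriction of $A$ is self-adjoint and non-negative for the inner product $\sum_k\av{P_k\xi_k\xi_k'}$, which proves 2.

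If $P$ is not separated, there are $k\ne h$ and $j\in B_k\cap B_h$ with $|B_k|\ge2$. Take $e_k^j=-e_h^j=1$ and all other entries zero. Then $\xi_k$ is not constant on $B_k$, so the quadratic form above is positive. This proves 3.
\end{proof}

For $K\ge3$, the lemma allows a sample to be shared by some but not all of the classes, a case absent from the list in \cite[Lemma 4.1]{MT}. In particular every separated state $P^*$ is steady, because $u_k=m=S$ for the classes present at a shared sample.

Separated states have two further properties. Let $n(P)$ be the sum of the entries of $P$ that vanish in $P^*$. The nearby states with $n=0$ are separated too. At each of them $z_k=0$, so the differential of $\av{\log S}$ along $\PP$ is $2\sum_k\av{(v_k-1)\,dP_k}=-\frac2m\,dn$. Hence $P^*$ is a local maximizer of the log-likelihood. Moreover $\|R\|=O(n)$ near $P^*$, so $\dot n=-n+O(n^2+\alpha n)$. For small $\alpha$, nearby solutions therefore have length $O(n(0))$ and converge to states with the same supports as $P^*$. This is why ``separated'' cannot be replaced by ``rigid'' when $K\ge3$.

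\section{Stability in the presence of diffusion}

The diffusive term is not differentiable at steady states, and it is as large as the reaction there, so linearization does not decide stability. This section shows that the rigid assignments nevertheless keep their stability up to $\alpha=1$, and then describes what happens beyond.

\subsection{The range $\alpha<1$}

Stability is meant in Lyapunov's sense, with initial data in $\PP$.

\begin{theorem}\label{stab}
Let $\alpha<1$.
\begin{enumerate}
\item Every rigid $P^*\in\PP$ is stable, and nearby solutions satisfy $\|P-P^*\|=O(e^{-(1-\alpha)t})$.
\item Every steady state in $\PP$ that is not separated is unstable. So is every non-uniform steady state with an empty class.
\end{enumerate}
If $\alpha>1$, every rigid $P^*\in\PP$ is unstable.
\end{theorem}

\begin{proof}
Near a rigid state, with $e=P-P^*$, we have $R=-e+O(\|e\|^2)$. So $\frac{d}{dt}\|e\|\le-(1-\alpha)\|e\|+O(\|e\|^2)$, which gives 1. Near a uniform state in $\PP$, (\ref{ident}) gives $R=P-Z+O(\|P-Z\|^2)$. Hence
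\begin{equation}\label{repel}
 \frac{d}{dt}\|P-Z\|\ge\big(1-\alpha-o(1)\big)\|P-Z\| ,
\end{equation}
and such states are unstable.

Let now $P^*\in\PP$ be steady and non-uniform, and set $d=D(P^*)/\|D(P^*)\|$ and $b=\alpha Ad$. As $P\to P^*$, the reaction term evolves by
\begin{equation}\label{Rdot}
 \dot R=AR+\|R\|\,b+o(\|R\|).
\end{equation}
Following Chetaev's method, we seek a Lipschitz function $\Psi(R)$ that is positive at states arbitrarily close to $P^*$ and satisfies $\dot\Psi\ge c\Psi$, with $c>0$, in a fixed neighborhood. There are two cases.

Suppose first that, for some $\lambda>0$, the vector $b$ is not in the image of the closed unit ball under $\lambda-A$. That image is compact and convex, so there is a linear functional $\Psi$ with
$$ \Psi(b)>\max_{\|y\|\le1}\Psi\big((\lambda-A)y\big)\ge0 . $$
By (\ref{Rdot}), $\dot\Psi\ge\lambda\Psi$ near $P^*$. For small $\epsilon>0$ the state $P^*+\epsilon d$ lies in $\PP$, and there $\Psi(R)=\epsilon\Psi(b)/\alpha+O(\epsilon^2)>0$. So $P^*$ is unstable. This case includes the rigid states when $\alpha>1$, for which $A=-I$ and $\|b\|=\alpha$.

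Suppose instead that $b$ lies in that image for every $\lambda>0$, and that $P^*$ is not separated. Taking for $\lambda$ each positive eigenvalue shows that $b$ has no component in the corresponding eigenspace. It has none in the kernel either, being in the range of $A$. So $Ab=-b$, and letting $\lambda\to0$ gives $\|b\|\le1$. Split $R=R^u+R^c+R^s$ according to the positive, zero and negative eigenvalues. Let $\lambda$ be the smallest positive eigenvalue, and $|\cdot|$ a Euclidean norm that makes the eigenspaces orthogonal. Up to errors $o(\|R\|)$, and for almost all $t$,
$$ \frac{d}{dt}|R^u|\ge\lambda|R^u|,\qquad \frac{d}{dt}\|R^c\|\le0,\qquad \frac{d}{dt}\|R^s\|\le\|R\|-\|R^s\|\le\|R^u\|+\|R^c\| . $$
For $M$ large, $\Psi=M|R^u|-\|R^s\|-\frac4\lambda\|R^c\|$ therefore satisfies
$$ \dot\Psi-\frac\lambda2\Psi\ge\|R^u\|+\|R^c\|+\frac\lambda2\|R^s\|-o(\|R\|)\ge0 . $$
It is positive at $P^*+\epsilon e$, where $e$ is the eigenvector of Lemma \ref{steady}. So $P^*$ is again unstable.

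Finally, let $P^*$ be a non-uniform steady state in which class $k$ is empty. There $\av S\le K-1<m$, so $S^j<m$ for some $j$. Start in $\PP$, close to $P^*$, with class $k$ supported at $j$. In a small neighborhood of $P^*$ the diffusivity $\nu$ is as small as we please. While the solution stays there, (\ref{seed}) keeps $\varepsilon$ small and $z_k$ above a positive constant. Then $Z_k$ grows exponentially, and the solution must leave.
\end{proof}

\subsection{The range $\alpha\ge1$}

From $\alpha=1$ on, solutions that start close to uniform never develop clusters.

\begin{lemma}\label{large}
If $\alpha\ge1$, the energy $E=-\frac12\sum_k\av{P_kLP_k}$ decreases strictly along every non-constant solution, and $\|P-Z\|$ never exceeds $C$ times its initial value. If $\alpha>1$, every solution converges to a steady state, which is uniform when $\|P-Z\|$ is initially small enough.
\end{lemma}

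\begin{proof}
We have
$$ \dot E=-\sum_k\av{D_kR_k}-\alpha\|R\|\,\|D\|\le-(\alpha-1)\|R\|\,\|D\| , $$
and the equality case of the Cauchy--Schwarz inequality shows that $\dot E=0$ only where $\dot P=0$. The quantities $\sqrt E$, $\|D\|$ and $\|P-Z\|$ are comparable. This gives the first statement, and also $\frac{d}{dt}\sqrt E\le-(\alpha-1)\|R\|/C$. So for $\alpha>1$ both $\|R\|$ and $\|\dot P\|$ are integrable. By Lemma \ref{steady} and (\ref{basic}), non-uniform steady states have $\|P-Z\|\ge1/C$.
\end{proof}

\section{Convergence}

We turn to arbitrary initial data, first with two classes and then with any number. In both cases, a Lyapunov function gives convergence, and the unwanted limits are excluded by the cone argument of stable manifold theory, in a form that needs no differentiability.

\begin{lemma}\label{cone}
Let $U\subset\mathbb R^n$ be a closed ball carrying a Lipschitz vector field, $Q$ a quadratic form that takes a positive value, and $\lambda>0$. Suppose that the difference $e$ of any two solutions satisfies $\frac{d}{dt}Q(e)\ge\lambda Q(e)$ while both lie in $U$. Then the points whose forward orbits stay in $U$ form a null set.
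\end{lemma}

\begin{proof}
The difference of two such points has $Q\le0$, since otherwise $Q$ would grow without bound. So if $Q(e_0)>0$, this closed set meets each line parallel to $e_0$ at most once. Fubini's theorem concludes the proof.
\end{proof}

The time-$n$ maps of (\ref{flow}), $n=1,2,\dots$, are locally bi-Lipschitz away from the uniform states. So in our applications the initial data whose orbits eventually stay in $U$ form a null set as well.

\subsection{Two classes}

In this subsection $P$, $Z$, $R$, $w$, $u$ and $v$ denote the components for class 1, and $\|f\|^2=\av{f^2}$. This convention leaves $\nu$ unchanged. With
$$ y=P-Z,\qquad q=Z(1-Z),\qquad \theta=\frac1S=\frac{q}{q+y^2},\qquad g=\frac{P(1-P)}{q+y^2}, $$
a direct calculation gives
\begin{equation}\label{partials}
 R=gy,\qquad \frac{\partial R}{\partial P}=2\theta g-1,\qquad \frac{\partial R}{\partial Z}=-g^2 .
\end{equation}
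The reaction increases the variance $\av{y^2}$, at the rate $2\av{yR}$. Near a rigid state the variance approaches its limit like $e^{-t}$, so adding this rate to it cancels its gradient there. This suggests
$$ F=\av{y^2+2yR}. $$

\begin{lemma}\label{F}
If $\dot P=R+w$ with $\av w=0$, then $\dot F\ge\frac74\|R\|^2-4\|w\|^2$.
\end{lemma}

\begin{proof}
By (\ref{partials}), the derivatives of $y^2+2yR$ with respect to $P$ and $Z$ are $2(1+2\theta)R$ and $-2y-2(1+g)R$. Since $\av y=0$ and $\dot Z=\av R$,
$$ \tfrac12\dot F=\av{(1+2\theta)R^2}-\av R\av{(1+g)R}+\av{bw},\qquad b=(1+2\theta)R-2\av R . $$
Now $\av{bw}\ge-\frac18\|b\|^2-2\|w\|^2$ and $\|b\|^2=\av{(1+2\theta)^2R^2}-8\av R\av{\theta R}$. Setting $h=1+g-\theta\ge0$, we obtain
$$ \tfrac12\dot F\ge\Big\langle\big(\tfrac78+\tfrac12\theta(1-\theta)\big)R^2\Big\rangle-2\|w\|^2+\av{\theta R^2}-\av R\av{hR}. $$
It remains to show that $\av R\av{hR}\le\av{\theta R^2}$. In terms of the positive and negative parts of $R$,
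$$ \av R\av{hR}\le\av{R_+}\av{hR_+}+\av{R_-}\av{hR_-}. $$
Exchanging the classes preserves $\theta$ and $h$ and reverses the sign of $R$, so it suffices to prove $\av{R_+}\av{hR_+}\le\av{\theta R_+^2}$.

We have $R_+=Zu(v-1)_+$ and $v=\theta u$. Also $v-h=Zy/(q+y^2)$, so $h\le v$ where $R>0$. The functions $(v-1)_+$ and $v(v-1)_+$ are both non-decreasing in $v$, and $u$ is a probability density. Chebyshev's inequality for similarly ordered functions therefore gives
\begin{align*}
 \av{R_+}\av{hR_+}&\le Z^2\av{u(v-1)_+}\av{uv(v-1)_+}\\
 &\le Z^2\av{uv(v-1)_+^2}=\av{\theta R_+^2}. \qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{two}
Let $K=2$.
\begin{enumerate}
\item If $\alpha<\sqrt7/4$, every solution converges to a steady state, and
\begin{equation}\label{budget}
 \int_0^\infty\|R\|^2\,dt\le\frac4{7-16\alpha^2}.
\end{equation}
\item For every $\alpha<1$, only a null set of solutions converges to anything other than a rigid assignment with both classes present.
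\end{enumerate}
Hence for $\alpha<\sqrt7/4$ almost every solution converges to such an assignment, with error $O(e^{-(1-\alpha)t})$.
\end{theorem}

\begin{proof}
Since $F=\av{(1+2g)y^2}$, it is positive except at uniform states. Since $|y+R|\le1$,
$$ F=\av{2y(y+R)-y^2}\le2\av{|y|}\le4q\le1 . $$
Lemma \ref{F} gives $\dot F\ge(\frac74-4\alpha^2)\|R\|^2$, and (\ref{budget}) follows. A non-uniform solution stays in $\{F\ge F(0)\}$, which is a compact set of non-uniform states in $\PP$. So $R$ is uniformly continuous in time, and it tends to zero.

A non-uniform steady state takes the value $0$ at $n_0$ samples, $1$ at $n_1$ samples, and $Z=n_1/(n_0+n_1)$ at the others. There are finitely many such states, and the set of limit points of a solution is connected. This proves 1.

For 2, note that the limit of a solution is steady. From $R-y=(1-2P)(1-\theta)$ we get $\dot Z=\av{(1-2P)(1-\theta)}$. This is non-negative when $Z\le\frac1{2m}$ and non-positive when $Z\ge1-\frac1{2m}$, so neither class is empty in the limit. By (\ref{repel}), only uniform solutions have uniform limits. We are left with finitely many steady states $P^*$, in each of which the set $\Sigma=\{j:P^j=Z\}$ holds a fraction $s\in(0,1)$ of the samples.

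At such a state, $Ae=e-\av e$ on $\Sigma$ and $Ae=-e$ elsewhere. Since $s<1$, $A$ is invertible. Let $e$ be the difference of two solutions near $P^*$, and put $r=Ae$. As $D/\|D\|$ is Lipschitz there and $R$ is small,
$$ \dot e=r+\delta+o(\|e\|),\qquad \av\delta=0,\qquad \|\delta\|\le\alpha\|r\| , $$
uniformly as the neighborhood shrinks. Define
$$ Q(e)=\tfrac12\av{(2\cdot1_\Sigma-1)e^2}-\av{1_\Sigma e}\av e+\tfrac{1+s}4\av e^2 . $$
Because $\av r=2\av{1_\Sigma e}-(1+s)\av e$, its gradient is $r-\frac12\av r$. Moreover
$$ \|r\|\,\|r-\av r\|\le\tfrac12\big(\|r\|^2+\|r-\av r\|^2\big)=\|r\|^2-\tfrac12\av r^2 . $$
Therefore
\begin{align*}
 \frac{d}{dt}Q(e)&\ge\|r\|^2-\tfrac12\av r^2-\alpha\|r\|\,\|r-\av r\|-o(\|e\|^2)\\
 &\ge\tfrac{1-\alpha}2\|Ae\|^2-o(\|e\|^2),
\end{align*}
which is at least $\lambda Q(e)$ on a small ball, for some $\lambda>0$. Finally $Q(1_\Sigma)=s(1-s)(2-s)/4>0$, so Lemma \ref{cone} applies. The rate of convergence comes from Theorem \ref{stab}.
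\end{proof}

The proof of (\ref{budget}) uses only that $\av\cdot$ is the mean under a probability measure, that $\av w=0$ and that $\|w\|\le\alpha\|R\|$. So the same bound holds for the system with several diffusive networks in \cite{MT}, and for classical solutions of the continuum equation there, with $\rho$-weighted norms and periodic or no-flux boundary conditions.

\subsection{Any number of classes}

With more classes we start from the log-likelihood, and cancel its gradient on the boundary of $\PP$ by a term supported near that boundary. Let $\phi(u)=u(1-8u)_+^2$ and
$$ G=\av{\log S}+2\sum_kZ_k\av{\phi(u_k)}+1-\sum_kZ_k . $$
The last two terms add up to zero on $\PP$; they let us differentiate without imposing $\sum_kP_k=1$. Define weights $\omega_k$ by $\omega_k=1$ where $u_k\ge\frac18$, and elsewhere by
$$ \omega_k(v_k-1)=v_k-1+\phi'(u_k). $$
This identity then holds everywhere. Set
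$$ H_k=\av{\omega_ku_k(v_k-1)^2},\qquad H=\sum_kZ_kH_k,\qquad \|f\|_Z^2=\sum_k\frac{\av{f_k^2}}{Z_k}. $$

\begin{lemma}\label{G}
At every point of $\PP$ we have $\|R\|^2\le H$, and $|dG|\le C\sqrt H\,\|dP\|_Z$ for arbitrary variations $dP$. Along solutions,
$$ \dot G\ge\tfrac23H-2\sqrt{37H}\,\|w\|_Z . $$
In particular, $\dot G\ge H/20$ whenever $\|w\|_Z\le\sqrt H/20$.
\end{lemma}

\begin{proof}
We drop the index $k$ in pointwise statements and put $s=8u$. Where $s<1$ we have $0\le v\le s/8$ and
$$ \omega=\frac{4s-3s^2-v}{1-v}=s+\frac{(1-s)(3s-v)}{1-v}, $$
so $s\le\omega\le\frac{32}7s$. Thus $\min(1,8u)\le\omega\le37u$ everywhere. In particular $P_k\le\omega_k$, which gives $\|R\|^2\le H$.

Let $\chi_k=\av{\phi(u_k)-u_k\phi'(u_k)}$. Since $d\av{\log S}=\sum_k\av{(2v_k-1-z_k)\,dP_k}$,
\begin{equation}\label{dG}
 dG=\sum_k\big\langle\big(2\omega_k(v_k-1)-z_k+2\chi_k\big)\,dP_k\big\rangle .
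\end{equation}
Where $s<1$ we have $\phi-u\phi'=2us(1-s)$. Hence $z_k-\chi_k=\av{\beta u(v-1)}$, with $\beta=1$ where $s\ge1$ and $\beta=1+2s(1-s)/(1-v)\le\frac{11}7$ elsewhere. The Cauchy--Schwarz inequality on $\{u>0\}$ gives
$$ (z_k-\chi_k)^2\le H_k\Big\langle\frac{\beta^2u}{\omega}\Big\rangle\le\Big(1+\frac18\cdot\frac{121}{49}\Big)H_k\le\frac43H_k . $$
In the same way $z_k^2\le\frac43H_k$. Also $\av{\omega_k^2(v_k-1)^2}\le37H_k$. These three bounds and (\ref{dG}) give the estimate for $dG$.

Substituting $R+w$ for $dP$ in (\ref{dG}) yields
$$ \dot G=\sum_kZ_k\big(2H_k-z_k^2+2z_k\chi_k\big)+2\sum_k\av{\omega_k(v_k-1)w_k}. $$
The first sum is at least $\frac23H$, since $z_k^2-2z_k\chi_k\le(z_k-\chi_k)^2$. The last term is at least $-2\sqrt{37H}\,\|w\|_Z$.
\end{proof}

The condition $\|w\|_Z\le\sqrt H/20$ holds if all $Z_k\ge400\alpha^2$. To dispense with a lower bound on the class sizes, we use that the diffusion of a small class is itself small.

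\begin{lemma}\label{small}
On $\PP$, $\|w\|_Z\le C\alpha\sqrt H$.
\end{lemma}

\begin{proof}
Since $w_k=\nu Z_kL(u_k-1)$, (\ref{ident}) gives $\|w\|_Z\le C\nu\av{S-1}^{1/2}$. Let $\sigma=\max_j(S^j-1)$. If $\sigma\ge1/(4m^3)$, then $\|D\|\ge1/C$ by (\ref{basic}). So $\nu\le C\alpha\sqrt H$, and the claim follows.

Suppose that $\sigma<1/(4m^3)$. Let $M\ge1$ be the maximum of $u_k$, attained at $j$. Then $H_k\ge(M-S^j)^2/m^3$, while $\av{u_k}=1$ implies $|u_k-1|\le m(M-1)$. Therefore
$$ \av{(u_k-1)^2}\le2m^2\big(m^3H_k+\sigma^2\big). $$
Multiply by $Z_k$, add, and use $\sigma\le m\av{S-1}$ to get $\av{S-1}\le2m^5H+\frac12\av{S-1}$. The claim now follows from $\nu\le C\alpha$.
\end{proof}

Steady states need no longer be isolated, and $G$ is singular where a class is empty. We therefore use Kurdyka's form of the \L ojasiewicz inequality \cite[Theorem 1]{Ku}. Let $f>0$ be a differentiable function on a bounded open set, definable in an o-minimal structure. Then there are $c,\rho>0$ and a positive increasing $C^1$ function $\Phi$ such that
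\begin{equation}\label{KL}
 \Phi'(f)\,\|\nabla f\|\ge c\quad\hbox{wherever } f<\rho .
\end{equation}
By \cite{Wi}, the functions built from semialgebraic ones and the logarithm are definable in such a structure.

\begin{theorem}\label{many}
There is $\alpha_0=\alpha_0(L,K)>0$ such that, for $\alpha<\alpha_0$:
\begin{enumerate}
\item Every solution has finite length and converges to a steady state, possibly with empty classes.
\item For almost every solution the limit is separated. In particular it has no empty class, and it is a local maximizer of the log-likelihood.
\end{enumerate}
Conclusion 1 also holds, regardless of $\alpha_0$, for every solution along which all $Z_k\ge400\alpha^2$.
\end{theorem}

\begin{proof}
\emph{Finite length.} Under either hypothesis, Lemmas \ref{G} and \ref{small} give $\dot G\ge H/20$. As $G$ is bounded, it increases to a limit $G_\infty$. If it reaches this limit in finite time, then $H=0$ afterwards and the solution is stationary.

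Otherwise use the variables $x_k=P_k/\sqrt{Z_k}$, so that $P_k=\av{x_k}x_k$ and $\|x\|^2=\av S\le K$. The function $f=G_\infty-G$ is definable and $C^1$ on the bounded open set where $\|x\|^2<K+1$, all $\av{x_k}>0$, all $S^j>0$ and $f>0$. Since $dP_k=\sqrt{Z_k}\,(dx_k+u_k\av{dx_k})$, Lemma \ref{G} gives $\|\nabla_xf\|\le C\sqrt H$ along the solution. By (\ref{KL}), for large $t$,
$$ -\frac{d}{dt}\Phi(f)\ge\frac{\Phi'(f)H}{20}\ge\frac{c}{20C}\sqrt H . $$
So $\sqrt H$, $\|R\|$ and $\|\dot P\|$ are integrable, which proves 1.

\emph{Convergence of the $u_k$.} Let the solution be non-uniform, so that $G(0)>0$. Since $\phi(u)\le(u-1)^2$ for $u\ge0$, we have $G\le3\av{S-1}\le C\|D\|$. Hence $\av{S-1}$ and $\|D\|$ stay bounded away from zero, and $\nu$ is integrable. So is $\dot S=\sum_k(2u_k\dot P_k-u_k^2\dot Z_k)$, and $S$ has a limit $S_\infty$. From (\ref{Zu}),
$$ \dot z_k=2\av{u_k(v_k-1-z_k)^2}+2\nu\av{v_kLu_k}-\av{v_k^2\dot S}. $$
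As $z_k$ is bounded, the first term on the right is integrable. It has a bounded derivative, so it tends to zero. Every limit point of $u_k$ therefore has the form $1_BS_\infty/\av{1_BS_\infty}$ for some set $B$ of samples. There are finitely many of these, so $u_k$ converges, even if $Z_k\to0$.

\emph{The space of pairs $(Z,u)$.} The equations $\av{u_k}=1$ and $\sum_kZ_ku_k=1$ define a smooth manifold: where $Z_h\ne0$, they determine $(Z_h,u_h)$ from the other classes. Its part with $Z,u\ge0$ is compact and contains $\PP$ as the subset $Z>0$. Near this compact part, (\ref{Zu}) is a vector field $X+\alpha Y$, with $X$ smooth and $Y$ locally Lipschitz where $D\ne0$. We have shown that every non-uniform solution converges to a zero of $X$ with $\av S>1$.

At a zero of $X$ in the compact part, $u_k=(1+z_k)S\ge1/m$ on $B_k$. So the supports are locally constant on the set of these zeros. Moreover the non-empty classes have $z_k=0$ and form a steady state. Call such a zero \emph{bad} if $\av S>1$ and there are $k\ne h$ and $j\in B_k\cap B_h$ with $|B_k|\ge2$. By part 1 of Lemma \ref{steady}, the bad zeros form a compact set, on which $D\ne0$.

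\emph{Bad zeros attract a null set.} At a bad zero, the linearization $X'$ has a positive eigenvalue. There are three cases.
\begin{itemize}
\item If some empty class $l$ has $|B_l|\ge2$, any variation of $u_l$ with zero mean and support in $B_l$ is an eigenvector, with eigenvalue $1+z_l>0$.
\item Otherwise class $k$ is not empty. If class $h$ is empty, then $B_h=\{j\}$ and $1+z_h=m/S^j=m/u_k^j>1$. The equation $\dot Z_h=z_hZ_h$ shows that $z_h>0$ is an eigenvalue.
\item If neither class is empty, restrict to the invariant submanifold on which the empty classes stay empty. There the other classes evolve autonomously under the reaction, and part 3 of Lemma \ref{steady} applies to them.
\end{itemize}
In a chart at this zero, choose $\lambda>0$ so that $X'-\lambda/2$ has a positive eigenvalue and none on the imaginary axis. Solving Lyapunov's equation on its stable and unstable subspaces gives a quadratic form $Q$, positive on the latter, with $\frac{d}{dt}Q(e)\ge\lambda Q(e)+|e|^2$ along $\dot e=X'e$. So the hypothesis of Lemma \ref{cone} holds for $X+\alpha Y$ on a small ball, for all small $\alpha$. The interiors of finitely many such balls cover the bad zeros. After decreasing $\alpha_0$, only a null set of solutions converges to a bad zero.

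\emph{The other limits have no empty class.} Suppose that the limit of a non-uniform solution is not bad, and that $Z_k\to0$. Every sample lies in the support of a non-empty class, so the limiting $B_k$ must be a single sample $j$. Then $\varepsilon\to0$ in (\ref{seed}). The first inequality there shows that $\varepsilon$ is integrable, because $\nu$ is. The second gives $z_k\ge-2\varepsilon/m$, because $S^j\le m$. Hence $\log Z_k$ is bounded below, a contradiction. A limit that is not bad thus has no empty class, and so it is separated.
\end{proof}

\section{An example with periodic solutions}

Theorem \ref{stab} might suggest that all solutions converge whenever $\alpha<1$. This section shows that they need not, even with two classes. At $\alpha=1$, every solution of $R+\nu D=0$ with $\nu>0$ is an equilibrium. We build one with a pair of imaginary eigenvalues and then vary $\alpha$. Oscillations near lines of equilibria are studied in general in \cite{FLA,LN}; we give a direct argument, modeled on the proof of the Hopf theorem in \cite{CR}.

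\begin{theorem}\label{cycle}
There is $\alpha_1<1$ such that, for each $\alpha\in(\alpha_1,1)$, the system (\ref{flow}) with $K=2$ has a non-constant periodic solution on some connected weighted graph with five vertices.
\end{theorem}

\begin{proof}
We use the scalar notation of the two-class case. Label the vertices $0,1,1',2,2'$, and let
$$ P^*=\big(\tfrac12,\tfrac23,\tfrac13,\tfrac34,\tfrac14\big),\qquad\hbox{so that}\qquad R^*=\big(0,\tfrac2{15},-\tfrac2{15},\tfrac3{20},-\tfrac3{20}\big). $$
For $\kappa\in[4.7,5]$ and $c=\kappa/125$, take as the only non-zero weights
\begin{gather*}
 L_{01}=L_{01'}=0.2,\qquad L_{02}=L_{02'}=0.2008,\qquad L_{12}=L_{1'2'}=c,\\
 L_{11'}=0.3+\frac c4,\qquad L_{22'}=0.1996-\frac c6 ,
\end{gather*}
where all decimals are exact. Then $D^*=LP^*=-R^*$ for every $\kappa$. So the vector field $V(P,\kappa,\alpha)$ of (\ref{flow}) is smooth near $P^*$, and $V(P^*,\kappa,1)=0$. At this point $\partial_\alpha V=D^*$ and $\partial_PV=\Pi J$, where $J=R'(P^*)+L$ and $\Pi$ is the orthogonal projection onto the hyperplane perpendicular to $D^*$.

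To compute $J$ we use (\ref{partials}). At the vertices $0,1,2$, the values of $2\theta g-1$ are $1,\frac{11}{25},-\frac1{25}$, and those of $g^2$ are $1,\frac{16}{25},\frac9{25}$. The primed vertices have the same values as the unprimed ones. So $J$ preserves the two orthogonal subspaces $\{e^0=0,\ e^{i'}=-e^i\}$ and $\{e^{i'}=e^i\}$. In the coordinates $(e^1,e^2)$ and $(e^0,e^1,e^2)$, it acts on them by
$$ \begin{pmatrix}-0.36-\frac32c&c\\ c&-0.64-\frac23c\end{pmatrix}
\quad\hbox{and}\quad
\frac1{125}\begin{pmatrix}-0.2&0&0.2\\ 9&-2-\kappa&\kappa-32\\ 16.1&\kappa-18&-48.1-\kappa\end{pmatrix}. $$
The first subspace contains $D^*$, and the first matrix is negative definite. There $\Pi J$ has one zero and one negative eigenvalue. On the second subspace $\Pi J=J$, and $125J$ has characteristic polynomial $\lambda^3+a_1\lambda^2+a_2\lambda+a_3$, with
$$ a_1=2\kappa+50.3,\qquad a_2=100.5\,\kappa-473,\qquad a_3=15\kappa-70 . $$
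The function $p=a_1a_2-a_3$ is negative at $4.7$ and positive at $5$. At a zero $\kappa_0$ in between, $a_1,a_3>0$, so $a_2>0$ and the polynomial factors as $(\lambda+a_1)(\lambda^2+a_2)$. Also $p'(\kappa_0)=2a_2+100.5\,a_1-15>0$. Since $-p$ is the product of the pairwise sums of the roots, the imaginary pair crosses the axis with non-zero speed. Thus $\Pi J(\kappa_0)$ has simple eigenvalues $0$ and $\pm i\Omega_0$, the others being negative, and the eigenvalue $\lambda(\kappa)$ through $i\Omega_0$ has $\mathrm{Re}\,\lambda'(\kappa_0)\ne0$.

Let $\varphi$ and $\psi$ be right and left eigenvectors for $i\Omega_0$, with $\psi(\varphi)=1$. The operator $\mathcal L=\Omega_0\partial_\tau-\Pi J(\kappa_0)$, from real $2\pi$-periodic $C^1$ functions to continuous ones, has a three-dimensional kernel. Its range is the kernel of
$$ \Gamma f=\frac1{2\pi}\int_0^{2\pi}\big(\av{D^*f},\ e^{-i\tau}\psi(f)\big)\,d\tau\ \in\ \mathbb R\times\mathbb C . $$
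We look for solutions of the form
$$ P=P^*+\eta\,\xi(\Omega t),\qquad \xi=\mathrm{Re}(e^{i\tau}\varphi)+\tilde\xi,\qquad \alpha=1-\eta a , $$
with $\tilde\xi$ in a fixed closed complement of $\ker\mathcal L$. The equation to solve is
$$ \Omega\xi'-\eta^{-1}V(P^*+\eta\xi,\kappa,1-\eta a)=0 . $$
Its left side extends smoothly to $\eta=0$, where it equals $\Omega\xi'-\Pi J(\kappa)\xi+aD^*$ and vanishes at $(\tilde\xi,a,\Omega,\kappa)=(0,0,\Omega_0,\kappa_0)$. There its derivative in $\tilde\xi$ is $\mathcal L$. Its derivatives in $a$, $\Omega$ and $\kappa$ are mapped by $\Gamma$ to
$$ \big(\|D^*\|^2,0\big),\qquad \big(0,\tfrac i2\big),\qquad \big(0,-\tfrac12\lambda'(\kappa_0)\big), $$
which form a real basis of $\mathbb R\times\mathbb C$. The implicit function theorem now gives a solution for each small $\eta$, depending continuously on $\eta$.

For small $\eta>0$ this is a non-constant periodic solution in $\PP$. By Lemma \ref{large}, $\alpha(\eta)<1$. Since $\alpha(0)=1$, the values $\alpha(\eta)$ cover an interval $(\alpha_1,1)$.
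\end{proof}

For these graphs and values of $\alpha$, no function of the state increases strictly along all non-constant solutions. So the description in \cite{MT} of the full flow as the ascent of a regularized likelihood cannot hold in that sense for general weights.

\section{Summary}

This article extends the stability and convergence theory of dynamical clustering from the reaction alone to the system with adaptive diffusion. The stability of the rigid assignments changes exactly at $\alpha=1$, for any number of classes. Global convergence has a smaller threshold. With two classes, the largest $\alpha_*$ such that all solutions on all connected graphs converge whenever $\alpha<\alpha_*$ satisfies
$$ \frac{\sqrt7}4\le\alpha_*<1 . $$
With more classes and small $\alpha$, almost every solution retains all of its classes, and its limit is rigid except where several classes share a single sample.

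Some questions remain open. The threshold $\alpha_0$ for $K\ge3$ depends on the graph and is not explicit. The value $\alpha=0.95$ used in \cite{MT} is covered by Theorem \ref{stab} and by part 2 of Theorem \ref{two}, but not by the results on global convergence. We have not determined whether the periodic solutions can be attracting, or whether they occur for the nearest-neighbor weights of \cite{MT}. Finally, all results concern the flow in continuous time, and not its discretization with large steps.

\end{document}
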